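# Minimax and adaptive rates for functional principal components under local regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Irregular curves are often modelled by requiring the mean squared increment over a short interval of length $x$ to equal $L_t^2x^{2H_t}$, up to a relative error of order $x^{2\beta}$. The known rates for functional principal components in this model are driven by the smallest exponent $\underline H$. We show that they are not optimal, and that the correct exponent is
$$\alpha=\underline H+\frac{\beta}{2\underline H+2\beta+1}.$$
For $N$ noisy curves, each observed at about $\mathfrak m\ge2$ random points, the minimax quadratic risk has order $N^{-1}+(N\mathfrak m)^{-2\alpha/(2\alpha+1)}$ for an eigenfunction and $N^{-1}+(N\mathfrak m)^{-8\alpha/(4\alpha+1)}$ for an eigenvalue. On a common grid, both risks have order $N^{-1}+\mathfrak m^{-2\alpha}$. The mean, the noise variance and the design density are unknown. The estimators need no information on the regularity, except for eigenvalues under random design when $\alpha<1/4$.

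## 1 Introduction

### 1.1 Motivation

Functional principal components analysis (FPCA) is frequently applied to rough curves, recorded with error at finitely many points. A useful description of such curves, developed by Golovkine et al. (2022), specifies the variogram $\theta(u,v)=\mathbb E(X_u-X_v)^2$ near the diagonal:
$$\left|\theta(u,v)-L_t^2|u-v|^{2H_t}\right|\le S|u-v|^{2H_t+2\beta},\qquad u\le t\le v,\quad v-u\le\Delta_0. \tag{1}$$
Under (1), Wang, Patilea and Klutchnikoff (2023), hereafter WPK, bound the quadratic risks of kernel estimators of the eigen-elements. With $\underline H=\min_tH_t$, their main theorem and its corollaries give, for both eigenvalues and eigenfunctions, the rates
$$\frac1N+\left\{\frac{\log (N\mathfrak m)}{N\mathfrak m^2}\right\}^{\frac{\underline H}{\underline H+1}}+\left\{\frac{\log (N\mathfrak m)}{N\mathfrak m}\right\}^{\frac{2\underline H}{2\underline H+1}}
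\quad\text{and}\quad
\frac1N+\left\{\frac{\log\mathfrak m}{\mathfrak m}\right\}^{2\underline H} \tag{2}$$
under independent and common design, respectively. They require $\mathfrak m$ to grow polynomially with $N$.

Optimal rates are known when a smoothness order $s$ is imposed directly on the covariance, the paths or the eigenfunctions. On a common grid, Belhakem et al. (2025) and Bourarach et al. (2026) obtain the eigenfunction rate $N^{-1}+\mathfrak m^{-2s}$ over Hölder classes, and Holzmann and Wilk (2026) treat the uniform norm. For random designs, Hall et al. (2006) showed that eigenfunctions of smooth curves have univariate rates, while eigenvalues have the parametric rate. Zhou et al. (2025) and Yan and Yao (2026) allow a growing index, the latter with matching lower bounds. Chang and Hu (2026, Corollary 3.13) obtain the eigenvalue rate $N^{-1}+(N\mathfrak m)^{-8s/(4s+1)}$ over a mixed Sobolev class. Its elbow at $s=1/4$ is that of Bickel and Ritov (1988).

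These results do not determine how much smoothness condition (1) provides. The natural guess is $\underline H$, because neither the paths nor the covariance kernels have a larger Hölder exponent uniformly over the model. We prove that the answer for FPCA is
$$\alpha=\underline H+\frac{\beta}{2\underline H+2\beta+1}. \tag{3}$$
This number lies strictly between $\underline H$ and $\underline H+\min(\beta,1/2)$. Thus the nonparametric terms in (2) can be reduced by a power, and so can the rates obtained by setting $s=\underline H$ above.

Our contribution has three parts: (i) a bound of order $h^\alpha$ for the discretization bias at mesh $h$; (ii) estimators which attain the resulting rates without logarithmic loss, even with two points per curve; and (iii) matching lower bounds within the model (1).

Section 2 describes the estimators and Section 3 states the results. The assumptions and all proofs are in the Appendix.

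## 2 Methodology

### 2.1 The data and the risks

Let $X^{(1)},\dots,X^{(N)}$ be independent copies of a process $X$ on $[0,1]$ with unknown mean. We write $\Gamma$ for both its covariance kernel and its covariance operator. The eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenfunctions $\psi_1,\psi_2,\dots$. We observe the times $T_l^{(i)}$ and
$$Y_l^{(i)}=X^{(i)}(T_l^{(i)})+\sigma(T_l^{(i)})e_l^{(i)},\qquad 1\le l\le M_i .$$
Under *independent design*, the times are iid with unknown density $f$, and $M_i$ has order $\mathfrak m$. Under *common design*, all curves are observed on one grid of $\mathfrak m$ points.

The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function and the operator norm of an operator. The index $j$ is fixed, and the risks are
$$\mathcal R(\widehat\lambda_j)=\mathbb E(\widehat\lambda_j-\lambda_j)^2,\qquad \mathcal R(\widehat\psi_j)=\mathbb E\min_\pm\|\widehat\psi_j\pm\psi_j\|^2 .$$
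Let $P_K$ be the orthogonal projection onto the space $\mathcal S_K$ of functions that are affine on each of $K$ equal cells of $[0,1]$.

### 2.2 Discretization bias and sample paths regularity

We first explain (3) informally, for constant $H$. Interpolation at mesh $h$ leaves an error of size $h^H$ in every cell. FPCA depends on these errors through their inner products with fixed functions, and inner products allow cancellation.

On a block of $r$ adjacent cells, (1) forces the errors to be weakly correlated, as they are for fractional Brownian motion. The remainder in (1) adds covariances of size at most $(rh)^{2H+2\beta}$. A weighted average of the errors over the block therefore has second moment at most of order
$$h^{2H}/r+(rh)^{2H+2\beta}.$$
The minimum over $r$ has order $h^{2\alpha}$. The lower bounds will show that the errors in different blocks can be aligned, so that no further cancellation occurs.

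### 2.3 Covariance estimator for the common design

Let $\mathcal A_o$ and $\mathcal A_e$ denote linear interpolation through the odd and the even grid points, extended linearly to the endpoints. Let $\widehat\Gamma$ be the symmetric part of the sample cross-covariance operator, with divisor $N-1$, of the pairs $(\mathcal A_oY^{(i)},\mathcal A_eY^{(i)})$. Using disjoint subgrids removes the bias due to the noise. We take $\widehat\lambda_j$ and $\widehat\psi_j$ to be the $j$th eigen-elements of $\widehat\Gamma$.

### 2.4 The algorithm for the independent design

Put $N_0=\lfloor N/9\rfloor$, $m=\lfloor\min_iM_i/2\rfloor$ and $n=N_0m$. Form three disjoint groups $\mathcal G_1,\mathcal G_2,\mathcal G_3$, each with $N_0$ triples of curves. On every curve, select at random two disjoint batches of $m$ observations.

For triple $i$, with curves $i_1,i_2,i_3$, use the first batches to define
$$V_i(\varphi)=\frac1{\sqrt2\,m}\sum_{l=1}^m\left\{Y_l^{(i_1)}\varphi(T_l^{(i_1)})-Y_l^{(i_2)}\varphi(T_l^{(i_2)})\right\},$$
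and define $V_i'$ in the same way from the second batches. Then
$$\widehat C_k(\varphi,\varphi')=N_0^{-1}\sum_{i\in\mathcal G_k}V_i(\varphi)V_i'(\varphi')$$
is unbiased for $\langle f\varphi,\Gamma (f\varphi')\rangle$.

---

**FPCA algorithm**

**Input.** A number $a>0$, with default value $1/4$. Let $K$ be the smallest power of two not below $n^{1/(4a+1)}$, and let $D=K^2$.

**Step 1: Design density.** For $k=1,2,3$, let $\widehat f_k$ be the histogram, with $\lceil\sqrt n\rceil$ equal bins, of the $n$ first-batch times of the third curves in $\mathcal G_k$. Give it the value $1/n$ on empty bins.

**Step 2: Pilot.** Let $\widehat G$ be the self-adjoint operator on $\mathcal S_K$ with quadratic form $\varphi\mapsto\widehat C_1(\varphi/\widehat f_1,\varphi/\widehat f_1)$. Let $u$ be its $j$th unit eigenvector.

**Step 3: One iteration.** For $k=2,3$, define $\widehat g_k\in\mathcal S_D$ by
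$$\langle\widehat g_k,\varphi\rangle=\widehat C_k(\varphi/\widehat f_k,\,u/\widehat f_1),\qquad\varphi\in\mathcal S_D .$$

**Step 4: Eigenvalue.** Put $\widehat q=\langle\widehat g_2,\widehat g_3\rangle$ and $\widehat d=\widehat C_2(u/\widehat f_1,u/\widehat f_1)$. Let $\widehat\lambda_j$ be $\widehat q/\widehat d$, truncated to $[0,N]$.

**Step 5: Eigenfunction.** Let $\pi$ be the orthogonal projection onto the span of $P_1\widehat g_2,P_2\widehat g_2,P_4\widehat g_2,\dots,P_D\widehat g_2$. Set $\widehat\psi_j=\pi\widehat g_3/\|\pi\widehat g_3\|$.

---

Ratios with zero denominator are set to zero.

Step 3 is an empirical form of the iterated Galerkin method of Sloan (1976). Chang and Hu (2026) also combine a coarse pilot with fresh curves, and treat an eigenvalue as a quadratic functional. Step 5 is linear aggregation in the sense of Nemirovski (2000). It replaces both bandwidth selection and regularity estimation.

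## 3 Theoretical properties

The assumptions are listed in Appendix A.1. Throughout, $N$ exceeds a constant. The constants implicit in $\lesssim$ and $\asymp$ depend only on $j$, $a$ and the constants in the assumptions.

### 3.1 Risk bounds and rates of convergence

**Theorem 1.** *Let Assumption 1(i)–(ii) hold. Let $\mathcal A=P_K$ and $h=1/K$, or, under Assumption 3, let $\mathcal A\in\{\mathcal A_o,\mathcal A_e\}$ and $h=1/\mathfrak m$. Then*
$$\sup_{\|\varphi\|\le1}\mathbb E\langle X-\mathcal AX,\varphi\rangle^2\lesssim h^{2\alpha}.$$
*In particular, for every integer $K\ge1$,*
$$\|(I-P_K)\Gamma^{1/2}\|\lesssim K^{-\alpha}. \tag{4}$$

Hence $\lambda_j^{1/2}\|\psi_j-P_K\psi_j\|\lesssim K^{-\alpha}$. The paths do not share this gain: for fractional Brownian motion, $\mathbb E\|X-P_KX\|^2$ is proportional to $K^{-2H}$.

**Theorem 2 (independent design).** *Let Assumptions 1 and 2 hold. With $a=1/4$, and whatever the value of $\alpha$,*
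$$\mathcal R(\widehat\psi_j)\lesssim N^{-1}+(N\mathfrak m)^{-2\alpha/(2\alpha+1)}. \tag{5}$$
*With $a=\min(\alpha,1/4)$,*
$$\mathcal R(\widehat\lambda_j)\lesssim N^{-1}+(N\mathfrak m)^{-8\alpha/(4\alpha+1)}. \tag{6}$$

**Theorem 3 (common design).** *Let Assumptions 1 and 3 hold, with moments of order four only. Then*
$$\mathcal R(\widehat\lambda_j)+\mathcal R(\widehat\psi_j)\lesssim N^{-1}+\mathfrak m^{-2\alpha}. \tag{7}$$

Compared with WPK, we do not assume that $\mathfrak m\to\infty$, that $H$, $L$ and $\sigma$ are Lipschitz, or that increments and errors are sub-Gaussian. Theorem 2 uses moments of all orders. Under the assumptions of WPK, this adds a condition only on the single variable $X_0$. Remark A.2 gives a version with four moments that still improves (2).

### 3.2 Optimality of the rates

**Theorem 4.** *Fix $j$ and the constants in the assumptions, with $\rho$ small enough and the $\mathfrak a_p$ large enough. For any estimator, the maximal risk over the models satisfying the assumptions is at least a constant times:*

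- *the right side of (5), for $\psi_j$ under independent design;*
- *the right side of (6), for $\lambda_j$ under independent design;*
- *the right side of (7), for each of $\psi_j$ and $\lambda_j$ under common design.*

*This holds even if $H$ and $L$ are known constants, the mean is zero, the errors are Gaussian with known constant variance, and the random design is uniform.*

Comparing the terms in (5)–(7) gives the sampling thresholds.

**Corollary 1.** *Under either design, the minimax risk for $\psi_j$ has order $N^{-1}$ if and only if $\mathfrak m\gtrsim N^{1/(2\alpha)}$. The same is true for $\lambda_j$ under common design. Under independent design, the condition for $\lambda_j$ is $\mathfrak m\gtrsim N^{(1-4\alpha)/(8\alpha)}$.*

If $\beta\ge1/2$, then $\alpha\ge\underline H+1/(4\underline H+4)>1/4$. Two random points per curve then give root-$N$ eigenvalue estimates with the default algorithm, however rough the curves are.

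As an example, take $\underline H=\beta=1/2$, a class containing Ornstein–Uhlenbeck processes. Then $\alpha=2/3$, and the terms added to $N^{-1}$ are as follows.

| Target and design | Bound (2), without logarithms | Minimax |
|---|---|---|
| $\psi_j$, independent | $(N\mathfrak m^2)^{-1/3}+(N\mathfrak m)^{-1/2}$ | $(N\mathfrak m)^{-4/7}$ |
| $\lambda_j$, independent | $(N\mathfrak m^2)^{-1/3}+(N\mathfrak m)^{-1/2}$ | none |
| Both, common | $\mathfrak m^{-1}$ | $\mathfrak m^{-4/3}$ |

Optimality here refers to the worst case over functions $H\ge\underline H$. We do not determine the exact rate for a prescribed nonconstant $H$, nor the cost of adaptation in (6) when $\alpha<1/4$.

## A Appendix

### A.1 Assumptions

The positive constants $\underline H<1$, $\underline L\le\overline L$, $S$, $\beta$, $\Delta_0$, $\rho$, $(\mathfrak a_p)_{p\ge1}$ and $C_0\ge1$ are fixed, and $\mathfrak m$ is an integer.

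**Assumption 1.** The curves, counts, times and errors are mutually independent. The errors are iid, centered and of unit variance. Moreover:

(i) $X$ is measurable and satisfies (1) for some functions $H:[0,1]\to[\underline H,1)$ and $L:[0,1]\to[\underline L,\overline L]$;

(ii) $\mathbb E|X_t|^p+\mathbb E|\sigma(t)e|^p\le\mathfrak a_p$ for all $t$ and $p$;

(iii) $\min(\lambda_{j-1}-\lambda_j,\lambda_j-\lambda_{j+1})\ge\rho$, where $\lambda_0=\infty$.

**Assumption 2 (independent design).** We have $2\le\mathfrak m\le N^{C_0}$ and $\max(2,\mathfrak m/C_0)\le M_i\le C_0\mathfrak m$. The density $f$ is $C_0$-Lipschitz, with $C_0^{-1}\le f\le C_0$.

**Assumption 3 (common design).** We have $\mathfrak m\ge4$. The grid spacings lie between $1/(C_0\mathfrak m)$ and $C_0/\mathfrak m$, and both endpoints of $[0,1]$ are within $C_0/\mathfrak m$ of the grid.

### A.2 Technical results

For small $h$, let $r=r(h)$ be the smallest odd integer not below $h^{-2\beta/(2\underline H+2\beta+1)}$. Then $rh\to0$ as $h\to0$, and
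$$h^{2\alpha}\asymp h^{2\underline H}/r\le(rh)^{2\underline H+2\beta}\asymp h^{2\alpha}. \tag{8}$$

The first lemma shows that (1) itself controls the variation of $H$ and $L$.

**Lemma A.1.** *Let $J\subset[0,1]$ be an interval of length at most $\delta$, with $\delta$ small. For all $t,u,v\in J$,*
$$\left|\theta(u,v)-L_t^2|u-v|^{2H_t}\right|\lesssim\delta^{2\underline H+2\beta}.$$

*Proof.* Write $p_t(x)=L_t^2x^{2H_t}$ and $\Lambda(x)=\log\{p_u(x)/p_t(x)\}$. For $x\in\{\delta,2\delta\}$, some interval of length $x$ contains both $u$ and $t$. Applying (1) to that interval, with each of the two base points, gives
$$|p_u(x)-p_t(x)|\le S\underline L^{-2}x^{2\beta}\{p_u(x)+p_t(x)\}.$$
Thus $|\Lambda(\delta)|+|\Lambda(2\delta)|\lesssim\delta^{2\beta}$. Since $\Lambda$ is affine in $\log x$, for $0<x\le\delta$ we obtain
$$|p_u(x)-p_t(x)|\le\overline L^2x^{2\underline H}|\Lambda(x)|\lesssim x^{2\underline H}\delta^{2\beta}\{1+\log(\delta/x)\}\lesssim\delta^{2\underline H+2\beta}.$$
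Take $x=|u-v|$ and apply (1) with base point $u$. ∎

The next expansion is classical; compare Hall and Hosseini-Nasab (2006). We need it in operator norm.

**Lemma A.2.** *Let $(\lambda,x)$ and $(\lambda',x')$ be the $j$th eigenpairs of compact self-adjoint operators $G$ and $G+\mathcal E$, with $\|x\|=\|x'\|=1$ and $\langle x,x'\rangle\ge0$. Suppose that $\lambda$ is simple and at distance at least $\rho/2$ from the rest of the spectrum. Let $\mathsf R$ equal $(\lambda-G)^{-1}$ on $x^\perp$, with $\mathsf Rx=0$. Then $|\lambda'-\lambda|+\|x'-x\|\lesssim\|\mathcal E\|$, and*
$$|\lambda'-\lambda-\langle x,\mathcal Ex\rangle|+\|x'-x-\mathsf R\mathcal Ex\|\lesssim\|\mathcal E\|^2 .$$

*Proof.* Weyl's inequality gives $|\lambda'-\lambda|\le\|\mathcal E\|$. The eigenvalue equation gives
$$x'-\langle x',x\rangle x=\mathsf R(\mathcal E+\lambda-\lambda')x',\qquad(\lambda'-\lambda)\langle x',x\rangle=\langle\mathcal Ex',x\rangle .$$
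The first identity yields $\|x'-x\|\lesssim\|\mathcal E\|$. Now replace $x'$ by $x$ on the right sides, and use $1-\langle x',x\rangle=\|x'-x\|^2/2$. ∎

The next three lemmas concern the independent design. We condition on the $M_i$, so that $n\asymp N\mathfrak m$. Bernstein's inequality and a union bound over the bins give, for every fixed $c>0$,
$$\mathbb P(\|\widehat f_k-f\|_\infty>c)\lesssim N^{-3}. \tag{9}$$
Our losses are $O(N^2)$. At a cost $O(N^{-1})$ in the risks, we may therefore replace $\widehat f_k$ by $\max\{\widehat f_k,1/(2C_0)\}$, and we do so from now on. The functions $w_k=f/\widehat f_k$ are then uniformly bounded. We identify them with multiplication operators.

**Lemma A.3.** *For fixed $\varphi\in L^2$,*
$$\mathbb E\langle w_k-1,\varphi\rangle^2\lesssim\|\varphi\|^2/n,\qquad\mathbb E\|w_k-1\|^4\lesssim1/n .$$

*Proof.* Let $\widetilde f$ be the unmodified histogram. Its bias is uniformly $O(n^{-1/2})$, and binomial moments give $\sup_t\mathbb E\{\widetilde f(t)-f(t)\}^4\lesssim1/n$. Pointwise,
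$$|w_k-1|\lesssim|\widetilde f-f|,\qquad w_k-1=-\frac{\widetilde f-\mathbb E\widetilde f}{f}+O\big(n^{-1/2}+|\widetilde f-f|^2\big).$$
Finally, $\langle\widetilde f,\varphi/f\rangle$ is an average of $n$ iid variables with second moment $O(\|\varphi\|^2)$. Both claims follow. ∎

**Lemma A.4.** *Condition on the histograms. For one triple, let $U(\varphi)=V_i(\varphi/\widehat f_k)$ and $U'(\varphi)=V_i'(\varphi/\widehat f_1)$, where $k\in\{1,2,3\}$. For each fixed $\varphi'$ with $\|\varphi'\|\le1$, there is an operator $\mathcal K\succeq0$ with $\operatorname{tr}\mathcal K\lesssim1$ such that*
$$\mathbb E\{U(\varphi)^2U'(\varphi')^2\}\le\langle\varphi,\mathcal K\varphi\rangle+C\|\varphi\|^2/m\qquad\text{for all }\varphi .$$

*Proof.* Put $Z=(X^{(i_1)}-X^{(i_2)})/\sqrt2$ and $\Xi=1+(X^{(i_1)})^2+(X^{(i_2)})^2$. Given the curves, $U$ and $U'$ are independent, and
$$\mathbb E\{U(\varphi)^2\mid\text{curves}\}\le\langle w_kZ,\varphi\rangle^2+\frac Cm\int\varphi^2\,\Xi . \tag{10}$$
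The same bound for $U'$ shows that $\chi=\mathbb E\{U'(\varphi')^2\mid\text{curves}\}$ satisfies $\mathbb E\chi^2\lesssim1$. Multiply (10) by $\chi$, take $\mathcal K=\mathbb E\{\chi\,(w_kZ)\otimes(w_kZ)\}$, and apply the Cauchy–Schwarz inequality. ∎

The pilot need only be accurate after $\Gamma^{1/2}$ has been applied. Define
$$v=\Gamma^{1/2}(w_1u),\qquad\kappa=\min_\pm\|v\pm\lambda_j^{1/2}\psi_j\|,\qquad\varepsilon=(1+K/m)/N .$$
Note that $\kappa\lesssim1$ and $\varepsilon\lesssim N^{-4a/(4a+1)}$.

**Lemma A.5.** *For $p\in\{2,4\}$,*
$$\mathbb E\kappa^p\lesssim K^{-2p\alpha}+N^{-1}+(\varepsilon\log N)^p .$$
*Moreover, $\mathbb P(\widehat d<\lambda_j/4)\lesssim N^{-3}$.*

*Proof.* Put
$$F=w_1\Gamma^{1/2},\qquad G=P_KFF^*P_K,\qquad\Sigma=F^*P_KF,\qquad\mathcal E=\widehat G-G .$$
Given $\widehat f_1$, the operator $\mathcal E$ is centered. We have $\Sigma-\Gamma=\Gamma^{1/2}(w_1^2-1)\Gamma^{1/2}-F^*(I-P_K)F$. Inequality (4), whose proof uses only Lemma A.1, gives
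$$\|\Sigma-\Gamma\|\lesssim K^{-2\alpha}+\delta_w,\qquad\delta_w=\|\Gamma^{1/2}(w_1-1)\Gamma^{1/2}\|_{\rm HS}+\|w_1-1\|^2 .$$
The squared Hilbert–Schmidt norm equals $\sum_{k,l}\lambda_k\lambda_l\langle w_1-1,\psi_k\psi_l\rangle^2$. Since $\sum_{k,l}\lambda_k\lambda_l\|\psi_k\psi_l\|^2=\int\Gamma(t,t)^2dt$, Lemma A.3 yields $\mathbb E\delta_w^2\lesssim1/n$.

Let $u_K$ be the $j$th unit eigenvector of $G$. We claim that
$$\kappa\lesssim K^{-2\alpha}+\min\{1,\ \delta_w+\|G^{1/2}\mathcal Eu_K\|\}+\|\mathcal E\|^2 . \tag{11}$$
As $\kappa$ is bounded, we may assume $\|\Sigma-\Gamma\|\le\rho/4$ and ignore the minimum. The operators $G$ and $\Sigma$ have the same nonzero eigenvalues. The vector $F^*u_K$ is a $j$th eigenvector of $\Sigma$, and its squared norm is the corresponding eigenvalue. By Lemma A.2, it lies within $C\|\Sigma-\Gamma\|$ of $\pm\lambda_j^{1/2}\psi_j$.

Lemma A.2 also gives $\pm u=u_K+\mathsf R\mathcal Eu_K+O(\|\mathcal E\|^2)$. On $\mathcal S_K$ we have $\|F^*x\|=\|G^{1/2}x\|$, and $\mathsf R$ commutes with $G$. Hence $\|F^*\mathsf R\mathcal Eu_K\|\lesssim\|G^{1/2}\mathcal Eu_K\|$, which proves (11).

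Now condition on $\widehat f_1$, and identify $U_i,U_i'$ (with $k=1$) with vectors in $\mathcal S_K$. Then $\widehat G$ is the average of the iid operators $G_i=(U_i\otimes U_i'+U_i'\otimes U_i)/2$. Summing Lemma A.4 over a basis gives, for any operator $W$ on $\mathcal S_K$ and any unit vector $x$,
$$\mathbb E\|WG_ix\|^2\lesssim\|W\|^2+\|W\|_{\rm HS}^2/m .$$
The choices $W=G^{1/2}$ and $W=I$ give
$$\mathbb E\|G^{1/2}\mathcal Eu_K\|^2\lesssim N^{-1},\qquad\|\mathbb EG_i^2\|\lesssim1+K/m . \tag{12}$$

Given the curves, $U_i$ has mean $P_K(w_1Z)$. It is a difference of two averages of $m$ iid vectors, each of norm at most $C\sqrt K|Y|$. The Marcinkiewicz–Zygmund inequality in Hilbert space gives $\mathbb E\|U_i\|^{2q}\le C_q(1+K/m)^q$. The same bound follows for $\mathbb E\|G_i\|^q$.

We use the matrix moment inequality of Chen et al. (2012, Theorem A.1), combined with symmetrization. For independent self-adjoint matrices of dimension $d\ge3$, and $p\ge2$, it states that
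$$\Big(\mathbb E\big\|\textstyle\sum_i(G_i-\mathbb EG_i)\big\|^p\Big)^{1/p}\le C_p\Big\{\sqrt{\log d}\,\big\|\sum_i\mathbb EG_i^2\big\|^{1/2}+\log d\,\big(\mathbb E\max_i\|G_i\|^p\big)^{1/p}\Big\}.$$
Here $\log d\lesssim\log N$. Bounding the maximum with a large moment $q\ge p$, we get
$$(\mathbb E\|\mathcal E\|^p)^{1/p}\lesssim(\varepsilon\log N)^{1/2}+N^{1/q}\varepsilon\log N\lesssim(\varepsilon\log N)^{1/2} \tag{13}$$
for every fixed $p$. The first claim follows from (11)–(13).

For the second claim, (11) implies $\kappa\lesssim K^{-2\alpha}+\|w_1-1\|_\infty+\|\mathcal E\|$. Also $|\widehat d-\|v\|^2|\le\|\mathcal E'\|$, where $\mathcal E'$ is defined like $\mathcal E$ with $\widehat C_2$ in place of $\widehat C_1$, and has the same law. By (9), and by (13) with large $p$, both $\kappa\le\lambda_j^{1/2}/4$ and $\|\mathcal E'\|\le\lambda_j/4$ hold with probability $1-O(N^{-3})$. On that event, $\widehat d\ge5\lambda_j/16$. ∎

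The last lemma prepares the lower bounds. Put $H=\underline H$ and $L=\underline L$, and let $\Pi x=x-\int x$. For $\phi\in C_c^\infty(0,1)$ and an integer $1/h$, let $\phi_k(t)=\phi(t/h-k+1)$. This function is supported in the cell $((k-1)h,kh)$.

**Lemma A.6.** *There is a continuous covariance kernel $C_*$ with the following properties.*

*(a) Its variogram satisfies $\big|\theta_*(u,v)-L^2|u-v|^{2H}\big|\le(S/2)|u-v|^{2H+2\beta}$ for all $u,v$.*

*(b) For each $\phi$ and all small enough $b_0$, the kernel $C_*-b_0^2h^{2H}\sum_k\phi_k\otimes\phi_k$ is nonnegative definite for every integer $1/h$.*

*(c) The $j$th eigenvalue of $\Pi C_*\Pi$ is positive and simple.*

*Proof.* Let $B$ be fractional Brownian motion with variogram $L^2|u-v|^{2H}$ and covariance $C_B$. For a finitely supported signed measure $\nu$, its spectral representation gives
$$\mathbb E\Big(\int B\,d\nu\Big)^2=c\int|\widehat\nu(y)-\widehat\nu(0)|^2|y|^{-2H-1}dy .$$
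Let $g=\sum_kx_k\phi_k$. Since $g(0)=0$ and $|hy|^{2H+1}\le1+|hy|^4$, Fourier inversion and the Cauchy–Schwarz inequality give
$$\Big(\int g\,d\nu\Big)^2\lesssim\frac{\|g\|^2+h^4\|g''\|^2}{h^{2H+1}}\,\mathbb E\Big(\int B\,d\nu\Big)^2\lesssim h^{-2H}\sum_kx_k^2\ \mathbb E\Big(\int B\,d\nu\Big)^2 .$$
Taking $x_k=\int\phi_k\,d\nu$ proves (b) for $C_B$.

Now let $g,\tilde g\in C_c^\infty(0,1)$ have disjoint supports, and put $Q=g\otimes\tilde g+\tilde g\otimes g$. This kernel vanishes near the diagonal. By the case $h=1$ above, $\pm Q\preceq g\otimes g+\tilde g\otimes\tilde g\preceq CC_B$. Adding finitely many small multiples of such kernels to $C_B$ therefore gives a kernel $C_*\succeq C_B/2$ satisfying (a) and (b). By (b), $\Pi C_*\Pi$ has infinite rank.

Suppose that its $j$th eigenvalue is multiple, with two orthonormal eigenfunctions $x,y$. The continuous function $x(s)x(t)-y(s)y(t)$ is nonzero somewhere off the diagonal. We can thus choose $Q$ with $\langle x,Qx\rangle\ne\langle y,Qy\rangle$.

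The first-order shifts of a multiple eigenvalue are the eigenvalues of the perturbation compressed to the eigenspace (Kato, 1976, Chapters II and VII). That compression is not scalar, so adding a small multiple of $Q$ lowers the multiplicity of the $j$th eigenvalue. Finitely many repetitions give (c). ∎

**Remark A.1.** Let $b=b_0h^H$. By (b), $C_*(s,t)+1+b\{\phi_1(s)+\phi_1(t)\}$ is a covariance kernel, and its variogram is $\theta_*$. Letting $h\to0$ shows that the kernels allowed by (1) lie in no Hölder ball of order above $H$.

### A.3 Main results: proofs

**Proof of Theorem 1.** We may assume that $h$ is small. For $\|\varphi\|\le1$, define signed measures $\nu_k$, $1\le k\le1/h$, by
$$\int x\,d\nu_k=\int_{(k-1)h}^{kh}(x-\mathcal Ax)\varphi .$$
Each $\nu_k$ annihilates affine functions and is supported within $Ch$ of $kh$. Its total variation satisfies $|\nu_k|\lesssim\int_{(k-1)h}^{kh}|\varphi|$, so $\sum_k|\nu_k|^2\lesssim h$.

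For every $t$,
$$\Big|\iint|u-v|^{2H_t}d\nu_k(u)\,d\nu_l(v)\Big|\lesssim\frac{h^{2\underline H}|\nu_k||\nu_l|}{(1+|k-l|)^2}. \tag{14}$$
This is immediate when $|k-l|$ is bounded. Otherwise, subtract first-order Taylor polynomials in $u$ and then in $v$. The remainder is $O\{h^4(|k-l|h)^{2H_t-4}\}$, which gives (14). This is the usual decorrelation of second-order increments (Istas and Lang, 1997).

Divide the indices into $O(1/(rh))$ blocks of at most $r$ consecutive integers. For a block $B$, the measure $\nu_B=\sum_{k\in B}\nu_k$ has mass zero and is supported on an interval of length $O(rh)$. By Lemma A.1, (14) and (8),
$$\mathbb E\Big(\int X\,d\nu_B\Big)^2=-\frac12\iint\theta\,d\nu_B\,d\nu_B\lesssim\big\{h^{2\underline H}+r(rh)^{2\underline H+2\beta}\big\}\sum_{k\in B}|\nu_k|^2\lesssim h^{2\underline H}\sum_{k\in B}|\nu_k|^2 .$$
The Cauchy–Schwarz inequality over the blocks now gives
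$$\mathbb E\langle X-\mathcal AX,\varphi\rangle^2\lesssim(rh)^{-1}h^{2\underline H}h\asymp h^{2\alpha}.$$
Finally, $\|\Gamma^{1/2}(I-P_K)\varphi\|^2=\operatorname{Var}\langle X-P_KX,\varphi\rangle$, which proves (4). ∎

**Proof of Theorem 2.** Let $\mathbb E_1$ denote expectation given $\mathcal G_1$, and put $g=\Gamma^{1/2}v=\Gamma(w_1u)$. Then
$$\|g\|_\infty\lesssim1,\qquad\min_\pm\|g\pm\lambda_j\psi_j\|\lesssim\kappa,\qquad\|(I-P_J)g\|\lesssim J^{-\alpha}\quad(J\ge1).$$
Given $\mathcal G_1$, the errors $\Delta_k=\widehat g_k-P_Dg$, $k=2,3$, are independent. Given also $\widehat f_k$, and for $\varphi\in\mathcal S_D$, the variable $\langle\Delta_k,\varphi\rangle$ has mean $\langle w_k-1,g\varphi\rangle$. Lemmas A.3 and A.4 thus give
$$\mathcal M_k:=\mathbb E_1(\Delta_k\otimes\Delta_k)\preceq\frac CnP_D+\frac1N\mathcal K_k,\qquad\mathcal K_k\succeq0,\quad\operatorname{tr}\mathcal K_k\lesssim1 . \tag{15}$$

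*Eigenfunction.* For every power of two $J\le D$, the range of $\pi$ contains $P_J\widehat g_2$. Therefore
$$\|\pi\widehat g_3-g\|^2=\|\pi\Delta_3\|^2+\|g-\pi g\|^2\le\|\pi\Delta_3\|^2+\|P_J\Delta_2\|^2+\|(I-P_J)g\|^2 .$$
The projection $\pi$ has rank $O(\log n)$ and does not depend on $\mathcal G_3$. By (15),
$$\mathbb E_1\|\pi\widehat g_3-g\|^2\lesssim N^{-1}+(J+\log n)/n+J^{-2\alpha}.$$
Take $J\asymp n^{1/(2\alpha+1)}$, which is allowed because $D\ge n$ when $a=1/4$. Lemma A.5 gives $\mathbb E\kappa^2\lesssim n^{-2\alpha}+N^{-1}+n^{-1}\log^2N$. Since
$$\min_\pm\|\widehat\psi_j\pm\psi_j\|\le\frac2{\lambda_j}\min_\pm\|\pi\widehat g_3\pm\lambda_j\psi_j\|\lesssim\|\pi\widehat g_3-g\|+\kappa ,$$
we obtain (5).

*Eigenvalue.* Put $q=\|g\|^2=\langle v,\Gamma v\rangle$ and $d=\|v\|^2$. As $\Gamma-\lambda_j$ annihilates $\psi_j$, we have $|q-\lambda_jd|\lesssim\kappa^2$. Also $\mathbb E_1\widehat d=d$, and Lemma A.4 gives $\mathbb E_1(\widehat d-d)^2\lesssim N^{-1}$. Next,
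$$\widehat q-q=\langle\Delta_2+\Delta_3,g\rangle+\langle\Delta_2,\Delta_3\rangle-\|(I-P_D)g\|^2 .$$
By independence and (15), $\mathbb E_1\langle\Delta_2,\Delta_3\rangle^2=\operatorname{tr}(\mathcal M_2\mathcal M_3)\lesssim D/n^2+N^{-2}$. Hence
$$\mathbb E_1(\widehat q-q)^2\lesssim N^{-1}+D/n^2+D^{-4\alpha}.$$
On the event $\widehat d\ge\lambda_j/4$,
$$|\widehat\lambda_j-\lambda_j|\lesssim|\widehat q-q|+|\widehat d-d|+\kappa^2 . \tag{16}$$
By Lemma A.5, the complementary event contributes $O(N^{-1})$ to the risk. Using that lemma with $p=4$, together with $(\varepsilon\log N)^4\lesssim\varepsilon^2$ and $D=K^2$, we find
$$\mathcal R(\widehat\lambda_j)\lesssim N^{-1}+K^2/n^2+K^{-8\alpha}.$$
For $a=\min(\alpha,1/4)$, this gives (6). ∎

**Remark A.2.** Suppose that only fourth moments are bounded. Take $a=\alpha+1/4$, and truncate $\widehat\lambda_j$ at a fixed upper bound for $\lambda_j$, so that (16) holds on every event. By (10), $\mathbb E\|\mathcal E\|_{\rm HS}^2\lesssim(1+K/m)^2/N$. Then (11) gives $\mathbb E\kappa^2\lesssim K^{-4\alpha}+N^{-1}+K^2/n$. The proof above, with $J=D$, bounds both risks by the right side of (5).

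**Proof of Theorem 3.** The errors on the two subgrids are independent. For $\|\varphi\|=1$, Theorem 1 therefore gives
$$\langle\varphi,(\mathbb E\widehat\Gamma)\varphi\rangle=\operatorname{Cov}\big(\langle\mathcal A_oX,\varphi\rangle,\langle\mathcal A_eX,\varphi\rangle\big)=\langle\varphi,\Gamma\varphi\rangle+O(\mathfrak m^{-\alpha}).$$
Thus $\|\mathbb E\widehat\Gamma-\Gamma\|\lesssim\mathfrak m^{-\alpha}$. Moreover, $\widehat\Gamma$ is a U-statistic of order two whose kernel has bounded second moment in Hilbert–Schmidt norm. Hence $\mathbb E\|\widehat\Gamma-\mathbb E\widehat\Gamma\|^2\lesssim N^{-1}$. Apply Lemma A.2. ∎

**Proof of Theorem 4.** We use two standard facts (Tsybakov, 2009, Chapter 2).

- *Le Cam's bound.* Suppose that a mixture of laws has bounded Kullback–Leibler or $\chi^2$ divergence from a null law, and that each component has a parameter at distance at least $\delta$ from the null value. Then the minimax quadratic risk is $\gtrsim\delta^2$.
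- *Assouad's lemma.* If neighbouring vertices of a hypercube have bounded Kullback–Leibler divergence, the minimax Hamming risk is at least a constant times the dimension.

The errors are $\mathcal N(0,\sigma^2)$ throughout. Choose $\gamma>0$ with $\gamma^2$ strictly between the $j$th and $(j-1)$th eigenvalues of $\Pi C_*\Pi$, or above the first if $j=1$. Then
$$\Gamma_0=\Pi C_*\Pi+\gamma^2\,\mathbf 1\otimes\mathbf 1$$
has the simple $j$th eigenpair $(\gamma^2,\mathbf 1)$. For small $\rho$, every covariance $\Gamma_0+\mathcal E$ with small $\|\mathcal E\|$ satisfies Assumption 1(iii). By Lemma A.2, its eigen-elements satisfy $\|\psi_j-\mathbf 1\|\lesssim\|\mathcal E\|$ and
$$\lambda_j=\gamma^2+\langle\mathbf 1,\mathcal E\mathbf 1\rangle+O(\|\mathcal E\|^2),\qquad(\gamma^2-\Gamma_0)\psi_j=\Pi\mathcal E\mathbf 1+O(\|\mathcal E\|^2). \tag{17}$$

*Step 1: Processes satisfying (1).* Fix a nonzero $\phi$ with $|\phi|\le1$. Let $b=b_0h^H$, with $b_0$ as in Lemma A.6 and $b_0^2\le S$.

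For small $h$, start from any collection containing at least half of the $1/h$ cells. List them from left to right, cut the list into runs of $r$, and keep every other complete run. Call these runs blocks, and let $\mathcal I$ index their cells. Then $|\mathcal I|\asymp1/h$, there are at most $1/(rh)$ blocks, and different blocks are at distance at least $rh$.

Let $R$ be a centered Gaussian process with covariance $C_*-b^2\sum_{k\in\mathcal I}\phi_k\otimes\phi_k$. Set
$$X=\Pi R+\gamma\xi+b\sum_{k\in\mathcal I}\eta_k\phi_k, \tag{18}$$
where $(\xi,\eta)$ is a vector of signs independent of $R$. Under the null law, these signs are uniform. Under the alternative $\omega\in\{\pm1\}^{\mathcal I}$, their density with respect to the uniform law is
$$\prod_B\Big\{1+\frac\xi2\operatorname{sign}\Big(\sum_{k\in B}\omega_k\eta_k\Big)\Big\}.$$
All these processes are centered and uniformly sub-Gaussian.

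Under $\omega$, the blocks are independent given $\xi$, and $\mathbb E(\eta_k\mid\xi)=\varrho\,\omega_k\xi$, where
$$\varrho=2^{-r}\binom{r-1}{(r-1)/2}\asymp r^{-1/2},\qquad\varrho^2\le\frac1{4r}.$$
The sign function is odd, so two distinct $\eta_k$ in the same block remain uncorrelated. Put
$$z_\omega=b\varrho\sum_{k\in\mathcal I}\omega_k\phi_k,\qquad\text{so that}\quad\|z_\omega\|\asymp h^\alpha .$$

The variogram of $X$ equals $\theta_*(u,v)$ unless $u$ and $v$ lie in different blocks. In that case it equals $\theta_*(u,v)-2z_\omega(u)z_\omega(v)$. By (8), the extra term has absolute value at most
$$b^2/(2r)\le(S/2)(rh)^{2H+2\beta}\le(S/2)|u-v|^{2H+2\beta}.$$
Thus (1) holds.

Let $z_B$ be the restriction of $z_\omega$ to block $B$. The covariance of $X$ is $\Gamma_0+\mathcal E$, with
$$\mathcal E=\gamma(\mathbf 1\otimes z_\omega+z_\omega\otimes\mathbf 1)+\sum_{B\ne B'}z_B\otimes z_{B'}+b^2\sum_{k\in\mathcal I}(\phi_k\otimes\phi_k-\Pi\phi_k\otimes\Pi\phi_k). \tag{19}$$
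The last two terms have norm $O(\|z_\omega\|^2+b^2h)=O(h^{2\alpha})$. If $\int\phi=0$, then $\mathcal E\mathbf 1=\gamma z_\omega$ exactly. Formula (19) also holds under the null law, with $z_\omega$ replaced by zero.

*Step 2: The parametric term.* Use (18) with $h=1$, $\mathcal I=\{1\}$ and $\int\phi=0$. Replace the signs by a centered Gaussian pair with $\operatorname{Var}\xi=1+t$, $\operatorname{Var}\eta_1=1$ and covariance $t$. The variogram is $\theta_*$, while $\|\mathcal E\|\lesssim t$ and $\mathcal E\mathbf 1=t(\gamma^2\mathbf 1+\gamma b\phi)$.

By (17), both eigen-elements move by order $t$. The Kullback–Leibler divergence from $t=0$ is $O(Nt^2)$, even if all latent variables are observed. Taking $t=N^{-1/2}$ gives the lower bound $N^{-1}$ in every case.

*Step 3: Common design.* As in Cai and Yuan (2011), we place the perturbation between the grid points. Take $1/h=C_1\mathfrak m$, with $C_1$ a large integer, and start from the cells containing no grid point. Choose $\phi\ge0$ and $\omega\equiv1$.

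The data then have the same law under the null and the alternative. But $\int z_\omega\asymp h^\alpha$ and $\|\Pi z_\omega\|\asymp h^\alpha$. By (17) and (19), both eigen-elements differ by order $h^\alpha$. Both risks are therefore $\gtrsim\mathfrak m^{-2\alpha}$.

*Step 4: Likelihoods under independent design.* Take $f\equiv1$, $M_i=\mathfrak m$ and $\int\phi=0$, and start from all cells. Reveal $R$ and $\xi$ for every curve, which can only lower the minimax risk. For one curve, the remaining data are the times and the residuals $y_l=b\sum_k\eta_k\phi_k(T_l)+\sigma e_l$.

Under the null law and given the data, the $\eta_k$ are independent, with means
$$\tau_k=\tanh\Big\{b\sigma^{-2}\sum_l\phi_k(T_l)y_l\Big\}.$$
Write $x_A=\prod_{k\in A}x_k$, and expand $\operatorname{sign}(\sum_{k\in B}x_k)=\sum_{A\subset B}c_Ax_A$ on $\{\pm1\}^B$. Here $c_\emptyset=0$ and $\sum_Ac_A^2=1$. The likelihood ratio of one curve is the conditional expectation of the latent density, namely
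$$\ell_\omega=\prod_B\ell_{\omega,B},\qquad\ell_{\omega,B}=1+\frac\xi2\sum_{A\subset B}c_A\omega_A\tau_A\ge\frac12 .$$

Under the null law and given $\xi$ and the times, the $\tau_k$ are independent and symmetric. Let $n_k$ count the times in cell $k$, and put $s_k=b^2\sigma^{-2}\sum_l\phi_k(T_l)^2$. Then
$$\mathbb E_0(\tau_k^2\mid T)\le\min(1,s_k+s_k^2)\le2b^2n_k/\sigma^2 .$$
Multinomial moments give $\mathbb E\prod_{k\in A}n_k\le(\mathfrak mh)^{|A|}$. Hence, for all $A\subset\mathcal I$,
$$\mathbb E_0\tau_A^2\le s^{|A|},\qquad s:=2b^2\mathfrak mh/\sigma^2 . \tag{20}$$
Below we will have $\mathfrak mh\le1$ and $h\to0$, so that $s\le1/2$. By symmetry of the coefficients, for $k\in B$,
$$\sum_{A\subset B:\,A\ni k}c_A^2s^{|A|}=\frac1r\sum_{A\subset B}|A|c_A^2s^{|A|}\le\frac sr\asymp\mathfrak mh^{2\alpha+1}. \tag{21}$$

*Step 5: Eigenfunction.* Take $1/h=\lceil(N\mathfrak m)^{1/(2\alpha+1)}\rceil$. By Step 2 we may assume $h^{2\alpha}\ge1/N$, which implies $\mathfrak mh\le1$.

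Suppose that $\omega$ and $\omega'$ differ only at $k\in B$. By (20) and (21), the $\chi^2$ divergence for one curve is at most
$$2\,\mathbb E_0(\ell_{\omega,B}-\ell_{\omega',B})^2\le2s/r .$$
The Kullback–Leibler divergence for the sample is thus at most $2Ns/r\lesssim1$. By Assouad's lemma, every estimator of $z_\omega$ has maximal quadratic risk $\gtrsim h^{2\alpha}$.

Given an estimator $\widehat\psi$, choose its sign so that $\langle\widehat\psi,\mathbf 1\rangle\ge0$. Then $\|\widehat\psi+\psi_j\|\ge1/2$, so $\|\widehat\psi-\psi_j\|\le5\min_\pm\|\widehat\psi\pm\psi_j\|$. By (17),
$$\|\gamma^{-1}(\gamma^2-\Gamma_0)\widehat\psi-z_\omega\|\lesssim\|\widehat\psi-\psi_j\|+h^{2\alpha}.$$
The maximal risk of $\widehat\psi$ is therefore $\gtrsim h^{2\alpha}\asymp(N\mathfrak m)^{-2\alpha/(2\alpha+1)}$.

*Step 6: Eigenvalue.* By Step 2 we may assume $\alpha<1/4$. Take $1/h=\lceil(N\mathfrak m)^{2/(4\alpha+1)}\rceil$, so that $\mathfrak mh\le1$.

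Under the null law, $\lambda_j=\gamma^2$. Under $\omega$, the eigenvalue equation and (17) give
$$(\lambda_j-\gamma^2)\langle\psi_j,\mathbf 1\rangle=\gamma\langle\psi_j,z_\omega\rangle,\qquad
\gamma^2\langle\psi_j,z_\omega\rangle=\gamma\|z_\omega\|^2+\langle\psi_j-\mathbf 1,\Gamma_0z_\omega\rangle+O(h^{3\alpha}).$$
The kernel $\Gamma_0$ is uniformly continuous, and $z_\omega$ integrates to zero on each cell. Thus $\|\Gamma_0z_\omega\|=o(h^\alpha)$, uniformly in $\omega$, and
$$\lambda_j-\gamma^2=\{1+o(1)\}\|z_\omega\|^2\asymp h^{2\alpha}.$$

It remains to compare the uniform mixture of the alternatives with the null law. Let $\omega,\omega'$ be independent and uniform, and put $\zeta_k=\omega_k\omega_k'$. The divergence satisfies
$$1+\chi^2=\mathbb E_{\omega,\omega'}\big(\mathbb E_0\,\ell_\omega\ell_{\omega'}\big)^N,\qquad
\mathbb E_0\,\ell_\omega\ell_{\omega'}=\mathbb E_0\prod_B\Big\{1+\frac14\sum_{A\subset B}c_A^2\zeta_A\,\mathbb E_0(\tau_A^2\mid T)\Big\}.$$
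The last expression is a polynomial in $\zeta$ with nonnegative coefficients. By (20), they are bounded by the corresponding coefficients of $\prod_B(1+\Phi_B)$, where
$$\Phi_B=\frac14\sum_{A\subset B}c_A^2s^{|A|}\zeta_A .$$
Every monomial in $\zeta$ has expectation zero or one, and $|\Phi_B|\le1$. Therefore
$$1+\chi^2\le\prod_B\mathbb E(1+\Phi_B)^N\le\prod_B\mathbb Ee^{N\Phi_B}.$$

Each $\Phi_B$ is centered. By (21), flipping one of its $r$ signs changes it by at most $s/(2r)$. The bounded differences inequality gives $\mathbb Ee^{N\Phi_B}\le\exp\{N^2s^2/(32r)\}$. Hence
$$\log(1+\chi^2)\lesssim\frac{N^2s^2}{r^2h}\asymp(N\mathfrak m)^2h^{4\alpha+1}\le1 .$$
Le Cam's bound gives a risk $\gtrsim h^{4\alpha}\asymp(N\mathfrak m)^{-8\alpha/(4\alpha+1)}$. ∎
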